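# Dimension-Free Complexity of Partially Separable Convex Optimization without Convex Elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex function that is a sum of element functions, each depending on at most $d$ blocks of variables. The feasible set is a closed convex subset of a product of unit Euclidean balls, which is a box when the blocks are scalars. We assume only that the sum is convex, with oscillation at most $V$, on the product of the balls of radius two. The elements may be nonconvex, nonsmooth and unknown. We prove that an averaged diagonal variable metric method has error at most $36dV/\sqrt K$ after $K$ subgradient evaluations, regardless of the number of variables, the number of elements and their overlap. If the elements are convex, $d$ can be replaced by $\sqrt{3d}$. We also prove lower bounds for deterministic methods that evaluate only the sum, with blocks of unrestricted dimension. In that model, error $\varepsilon V$ costs $\Theta(d/\varepsilon^2)$ evaluations with convex elements. Without convex elements it costs order $d^2/\varepsilon^2$, up to a factor $\log^2(d/\varepsilon)$.

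*Keywords:* partially separable optimization, nonconvex elements, variable metric method, oracle complexity, Markov's inequality

*2020 MSC:* 90C25, 90C06, 90C60, 65K05

## 1. Introduction

This paper concerns the convex optimization problem

$$\min f(x),\qquad x=(x^{(1)},\dots,x^{(n)})\in X, \tag{1.1}$$

where the variables are grouped into blocks $x^{(j)}\in\mathbb R^{p_j}$. We use $\|\cdot\|$ for the Euclidean norm and write

$$\|x\|_\infty=\max_j\|x^{(j)}\|,\qquad \|g\|_1=\sum_j\|g^{(j)}\|,\qquad Q_r=\{x:\|x\|_\infty\le r\}.$$

The set $X\subseteq Q_1$ is nonempty, closed and convex. Other centers and radii are covered by shifting and scaling the blocks, so (1.1) includes unconstrained problems with known bounds on a solution. The objective function is partially separable:

$$f(x)=\sum_{i=1}^m f_i(x),\qquad f_i\text{ depends only on the blocks in }S_i,\quad |S_i|\le d. \tag{1.2}$$

Griewank and Toint [1] introduced partitioned quasi-Newton methods to exploit this form. Toint [2] and Griewank [3] obtained global convergence results for the partitioned BFGS method when the elements are convex. This is a real restriction. Even locally, a convex decomposition is guaranteed only for sparsity patterns that can be factorized without fill-in [4].

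Cao and Yao [5] proposed a partitioned PSB method for smooth problems in which only the sum is assumed to be uniformly convex. In their experiments, with up to $2\times10^6$ variables, the iteration counts hardly changed with the size of the problem. Their work suggests two questions. Does partial separability by itself make the number of evaluations independent of the size of a convex problem? And what does it cost to give up the convexity of the elements?

Without structure, the size matters even at low accuracy. Nemirovski and Yudin [6] showed that a general convex function on an $n$-dimensional box requires order $n$ evaluations to reach an error equal to a small fixed fraction of its oscillation.

The known ways around this bound need more than (1.2). Conditional gradient methods [7] and parallel coordinate descent methods for partially separable functions [8] have bounds in terms of smoothness constants. Diagonally scaled subgradient methods [9, 10] have bounds in terms of $\sum_j\sup_x|\partial_jf(x)|$. This quantity can be of order $n$ times the oscillation already for $d=3$ (see Section 2). Dong et al. [11] reach high accuracy with a nearly linear total number of element subgradients. They assume convex Lipschitz elements that can be evaluated separately at different points.

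We answer both questions for accuracy measured relative to the oscillation. Suppose that $f$ is convex on $Q_2$ and that $\sup_{Q_2}f-\inf_{Q_2}f\le V$. We show that $K$ subgradients of $f$ suffice to find $x_K\in X$ with

$$f(x_K)-\min_Xf\le \frac{36\,d\,V}{\sqrt K}. \tag{1.3}$$

There is no dependence on $n$, $m$, the block dimensions, the size of the elements, or the number of elements that share a variable. The method needs neither $d$, nor $V$, nor the decomposition. If the elements are convex, the same method satisfies (1.3) with $\sqrt{3d}$ in place of $d$.

For deterministic methods that evaluate only $f$, and blocks of unrestricted dimension, we prove that the evaluation count for convex elements is optimal up to a constant. The count implied by (1.3) is optimal up to a squared logarithm. In this model, therefore, nonconvex elements cost essentially one extra factor of $d$.

The method combines the scaling of [9, 10] with the averaging of Nesterov and Shikhman [12], in the general form given by Cutkosky [13]. We claim no novelty for these ingredients. The new step is a structural theorem: the block norms of the subgradients are dominated by a summable vector of weights that is Lipschitz continuous in $x$, even when $f$ is nonsmooth. Its proof uses the polynomial method of Nisan and Szegedy [14]. In particular, Lemma 2.2 is a version of the influence bound of Filmus, Hatami, Keller and Lifshitz [15]. The lower bounds combine the resisting oracles of [6] with Chebyshev polynomials, as used in [14] to approximate the OR function.

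Section 2 proves the structural theorem. Section 3 states the method and establishes its convergence rate. Section 4 contains the lower bounds, and Section 5 gives some closing remarks.

## 2. The Block Weights and Their Properties

For $J\subseteq\{1,\dots,n\}$, let $E_Jh$ be the vector obtained from $h$ by setting the blocks outside $J$ to zero, and let $E_j=E_{\{j\}}$. We allow a general margin $\rho$ around $Q_1$. The setting of the introduction is $\rho=1$.

**Assumption 2.1.** For some $\rho\in(0,1]$, the function $f:Q_{1+\rho}\to\mathbb R$ is convex, has the form (1.2), and satisfies $\sup f-\inf f\le V$.

We say that $f$ has a *convex decomposition* if the elements in (1.2) can be chosen convex on $Q_{1+\rho}$. Throughout this section, $a=\rho/2$. The first lemma is elementary.

**Lemma 2.1.** *Let $\varphi$ be convex on $Q_{1+\rho}$. Let $u,u'\in Q_{1+a}$ satisfy $u-u'=\delta v$, where $\delta>0$ and $\|v\|_\infty=1$. Then*

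$$\varphi(u)-\varphi(u')\le\frac{\delta}{a}\big(\varphi(u+av)-\varphi(u)\big). \tag{2.1}$$

*Under Assumption 2.1, we have $|f(u)-f(u')|\le\delta V/a$, and every subgradient $g$ of $f$ at a point of $Q_1$ satisfies $\|g\|_1\le V/\rho$.*

**Proof.** Inequality (2.1) says that the difference quotients of a convex function increase along a line. Applying it to $f$, and then exchanging $u$ and $u'$, gives the second claim. For the third, let $g\in\partial f(x)$ with $x\in Q_1$. Then $g^Th\le f(x+h)-f(x)\le V$ for all $h\in Q_\rho$, and we maximize over $h$. $\square$

The next lemma bounds the total effect of changing one block at a time. It does not require convexity, which allows us to apply it to differences of translates of $f$. We use Markov's inequality [16] in the following form: if a real polynomial $P$ of degree at most $d$ maps $[0,1]$ into an interval of length $B$, then $|P'|\le d^2B$ on $[0,1]$.

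**Lemma 2.2.** *Let $F:Q_a\to\mathbb R$ be a finite sum of functions, each depending on at most $d$ blocks, and suppose that $\sup F-\inf F\le B$. Then, for every $h\in Q_a$,*

$$\sum_{j=1}^n|F(E_jh)-F(0)|\le 2d^2B. \tag{2.2}$$

**Proof.** Let $J$ be the set of indices with $F(E_jh)\ge F(0)$. Form a random set $R\subseteq J$ by including each index independently with probability $q$, and put

$$P(q)=\mathbb E\,F(E_Rh)=\sum_{R\subseteq J}q^{|R|}(1-q)^{|J|-|R|}F(E_Rh).$$

Each summand of $F$ depends on at most $d$ of the random choices, so $P$ has degree at most $d$. On $[0,1]$ its values lie between $\inf F$ and $\sup F$. Markov's inequality gives

$$\sum_{j\in J}\big(F(E_jh)-F(0)\big)=P'(0)\le d^2B.$$

The same argument applied to $-F$ bounds the remaining terms. $\square$

We can now prove the structural theorem.

**Theorem 2.1.** *Let Assumption 2.1 hold. Set $\Lambda=d^2$; if $f$ has a convex decomposition, one may instead set $\Lambda=3d$. Put $W=16\Lambda V/\rho^2$. Then there are nonnegative functions $w_1,\dots,w_n$ on $Q_1$ such that, for all $x,x'\in Q_1$ and all $g\in\partial f(x)$,*

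$$\|g^{(j)}\|\le w_j(x),\qquad j=1,\dots,n, \tag{2.3}$$

$$\sum_j w_j(x)\le W/2, \tag{2.4}$$

$$\sum_j|w_j(x)-w_j(x')|\le W\|x-x'\|_\infty. \tag{2.5}$$

**Proof.** Note that $W=4\Lambda V/a^2$ and $a\le1/2$. The maxima below are attained, because a convex function is continuous in the interior of its domain. The maximum with index $j$ involves only the $j$-th block of $h$. Hence a single $h\in Q_a$ attains the maxima for all $j$ at once. In proving (2.5), we write $x-x'=\delta v$ with $\delta>0$ and $\|v\|_\infty=1$.

*(i) Arbitrary elements.* Define

$$w_j(x)=\frac1a\max_{h\in Q_a}\big(f(x+E_jh)-f(x)\big).$$

The subgradient inequality gives (2.3). Lemma 2.2, applied to $h\mapsto f(x+h)$, gives

$$\sum_jw_j(x)\le 2d^2V/a\le W/2.$$

For (2.5), consider $F(h)=f(x+h)-f(x'+h)$. This is again a sum of functions of at most $d$ blocks of $h$. By Lemma 2.1, $|F|\le\delta V/a$ on $Q_a$. Applying Lemma 2.2 with $B=2\delta V/a$, we obtain

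$$\sum_j|w_j(x)-w_j(x')|\le\frac1a\sum_j\max_{h\in Q_a}|F(E_jh)-F(0)|\le\frac{4d^2V\delta}{a^2}=W\delta.$$

*(ii) Convex elements.* Let $\ell_i$ be an affine minorant of $f_i$ that depends only on the blocks in $S_i$ and satisfies $\ell_i(0)=f_i(0)$. Then $\sum_i\ell_i(x)=f(0)+\bar g^Tx$ for some $\bar g\in\partial f(0)$. Put

$$D_i=f_i-\ell_i,\qquad H_j=\sum_{i:\,j\in S_i}D_i.$$

These functions are convex and nonnegative. Since $-\bar g^Tx\le f(-x)-f(0)\le V$, we have $\sum_iD_i\le2V$ on $Q_{1+\rho}$.

Fix $z\in Q_{1+a}$ and $h\in Q_a$. Let $R$ contain each block index independently with probability $1/d$. For $j\in S_i$, the event $R\cap S_i=\{j\}$ has probability $d^{-1}(1-1/d)^{|S_i|-1}\ge1/(3d)$. As $D_i\ge0$, it follows that

$$2V\ge\sum_i\mathbb E\,D_i(z+E_Rh)\ge\frac1{3d}\sum_i\sum_{j\in S_i}D_i(z+E_jh).$$

In other words,

$$\sum_jH_j(z+E_jh)\le 6dV. \tag{2.6}$$

Now define

$$w_j(x)=\|\bar g^{(j)}\|+\frac1a\max_{h\in Q_a}H_j(x+E_jh).$$

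For $g\in\partial f(x)$ and $h\in Q_a$, we have

$$g^TE_jh\le f(x+E_jh)-f(x)=\bar g^TE_jh+H_j(x+E_jh)-H_j(x)\le aw_j(x),$$

which proves (2.3). Lemma 2.1 and (2.6) give

$$\sum_jw_j(x)\le V/\rho+6dV/a\le7dV/a\le W/2.$$

Finally, (2.1) and $H_j\ge0$ imply

$$|H_j(x+E_jh)-H_j(x'+E_jh)|\le\frac\delta a\big(H_j(x+av+E_jh)+H_j(x'-av+E_jh)\big).$$

We maximize the left side over $h$, sum over $j$, and apply (2.6) at $z=x+av$ and at $z=x'-av$. This gives $\sum_j|w_j(x)-w_j(x')|\le12dV\delta/a^2=W\delta$. $\square$

**Remark.** The weights cannot be chosen independent of $x$. Let $r_1,\dots,r_N\in\{-1,1\}^N$ be the rows of a Hadamard matrix, and consider, with scalar blocks,

$$f(u,v)=\sum_{t=1}^N\frac{(r_t^Tu/N)^2}{3-v_t},\qquad (u,v)\in[-2,2]^{2N}.$$

This function is convex and takes values in $[0,4]$. Expanding the squares gives the form (1.2) with $d=3$. Nevertheless $\partial f/\partial v_t=1/9$ at $(r_t,0)$, so $\sum_j\sup_{Q_1}|\partial_jf|\ge N/9$.

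## 3. An Averaged Variable Metric Method

Theorem 2.1 shows that a single summable vector dominates all subgradients along any path in $Q_1$ of bounded length. We therefore evaluate subgradients only at running averages, which move slowly. A block diagonal metric adapts to the weights without computing them.

**Algorithm 3.1. Averaged Variable Metric Method**

**Step 0.** Choose $x_1=z_1\in X$. Set $b_{0,j}=0$ for $j=1,\dots,n$, and $k:=1$.

**Step 1.** Compute $g_k\in\partial f(x_k)$.

**Step 2.** For $j=1,\dots,n$, set

$$b_{k,j}=\big(b_{k-1,j}^2+k^2\|g_k^{(j)}\|^2\big)^{1/2}.$$

**Step 3.** Find

$$z_{k+1}\in\arg\min_{z\in X}\Big\{k\,g_k^Tz+\frac12\sum_jb_{k,j}\|z^{(j)}-z_k^{(j)}\|^2\Big\}. \tag{3.1}$$

**Step 4.** Set $x_{k+1}=x_k+\dfrac2{k+2}(z_{k+1}-x_k)$.

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark.** If $X=Q_1$, then (3.1) splits into projections onto the individual balls. Apart from the subgradient, the work per iteration and the storage are then linear in the number of variables.

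Let $A_k=k(k+1)/2$. By Step 4, for $k\ge2$,

$$A_{k-1}(x_k-x_{k-1})=k(z_k-x_k),\qquad \|x_k-x_{k-1}\|_\infty\le\frac4{k+1}. \tag{3.2}$$

The next lemma is the standard estimate for adaptive diagonal scaling [9, 10]. We include the proof for completeness.

**Lemma 3.1.** *Let Steps 2 and 3 be performed with arbitrary vectors $g_k$. Then, for every $u\in X$,*

$$\sum_{k=1}^Kk\,g_k^T(z_k-u)\le3\sum_jb_{K,j}.$$

**Proof.** Write $|v|_k^2=\sum_jb_{k,j}\|v^{(j)}\|^2$. The optimality condition for (3.1) gives

$$k\,g_k^T(z_{k+1}-u)\le\tfrac12|z_k-u|_k^2-\tfrac12|z_{k+1}-u|_k^2-\tfrac12|z_{k+1}-z_k|_k^2.$$

If $b_{k,j}=0$, then $g_k^{(j)}=0$. For the other blocks,

$$\frac{k^2\|g_k^{(j)}\|^2}{2b_{k,j}}=\frac{b_{k,j}^2-b_{k-1,j}^2}{2b_{k,j}}\le b_{k,j}-b_{k-1,j}.$$

Young's inequality therefore yields

$$k\,g_k^T(z_k-z_{k+1})\le\tfrac12|z_{k+1}-z_k|_k^2+\sum_j(b_{k,j}-b_{k-1,j}).$$

We add the two estimates and sum over $k$. Since $\|z_k^{(j)}-u^{(j)}\|\le2$, summation by parts gives

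$$\frac12\sum_{k=1}^K\big(|z_k-u|_k^2-|z_{k+1}-u|_k^2\big)\le\frac12\sum_{k=1}^K\sum_j(b_{k,j}-b_{k-1,j})\|z_k^{(j)}-u^{(j)}\|^2\le2\sum_jb_{K,j}.$$

The remaining terms sum to $\sum_jb_{K,j}$. $\square$

The following lemma is where the size of the problem drops out.

**Lemma 3.2.** *Let Assumption 2.1 hold, with $\Lambda$ as in Theorem 2.1. Let $x_1,\dots,x_K\in Q_1$ satisfy $\|x_k-x_{k-1}\|_\infty\le4/(k+1)$ for $k\ge2$, and let $g_k\in\partial f(x_k)$. Then*

$$\sum_j\Big(\sum_{k=1}^Kk^2\|g_k^{(j)}\|^2\Big)^{1/2}\le A_K\,\frac{12\sqrt\Lambda\,V}{\rho^{3/2}\sqrt K}. \tag{3.3}$$

**Proof.** Put $\omega_j=\max_{k\le K}k\,w_j(x_k)$. Bounding this maximum by the total variation of the sequence, we have

$$\omega_j\le\sum_{k=1}^Kw_j(x_k)+\sum_{k=2}^K(k-1)\,|w_j(x_k)-w_j(x_{k-1})|.$$

By (2.4) and (2.5),

$$\sum_j\omega_j\le KW/2+4KW=9KW/2.$$

By (2.3), $\sum_kk^2\|g_k^{(j)}\|^2\le\omega_j\sum_kk\|g_k^{(j)}\|$. The Cauchy–Schwarz inequality and Lemma 2.1 now bound the left side of (3.3) by

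$$\Big(\sum_j\omega_j\Big)^{1/2}\Big(\sum_kk\|g_k\|_1\Big)^{1/2}\le\Big(\frac{9KW}{2}\cdot\frac{A_KV}{\rho}\Big)^{1/2}=3A_K\Big(\frac{WV}{\rho(K+1)}\Big)^{1/2}.$$

Substituting $W=16\Lambda V/\rho^2$ gives (3.3). $\square$

The next theorem establishes the convergence rate of Algorithm 3.1.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\{x_k\}$ be generated by Algorithm 3.1. Then, for every $K\ge1$,*

$$f(x_K)-\min_Xf\le\frac{36\,d\,V}{\rho^{3/2}\sqrt K}. \tag{3.4}$$

*If $f$ has a convex decomposition, then $d$ can be replaced by $\sqrt{3d}$.*

**Proof.** Let $x^*$ minimize $f$ on $X$. By convexity and (3.2),

$$
\begin{aligned}
A_kf(x_k)-A_{k-1}f(x_{k-1})-kf(x^*)&=A_{k-1}\big(f(x_k)-f(x_{k-1})\big)+k\big(f(x_k)-f(x^*)\big)\\
&\le A_{k-1}\,g_k^T(x_k-x_{k-1})+k\,g_k^T(x_k-x^*)\\
&=k\,g_k^T(z_k-x^*).
\end{aligned}
$$

For $k=1$ the terms containing $A_0=0$ are omitted, and we use $x_1=z_1$. Summing over $k$ gives

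$$A_K\big(f(x_K)-f(x^*)\big)\le\sum_{k=1}^Kk\,g_k^T(z_k-x^*). \tag{3.5}$$

By Lemma 3.1, the right side is at most $3\sum_jb_{K,j}$. The sum $\sum_jb_{K,j}$ is the left side of (3.3), so Lemma 3.2 gives both claims. $\square$

We record two consequences. The first concerns inexact subgradients.

**Corollary 3.1.** *Under Assumption 2.1, suppose that Algorithm 3.1 uses vectors $\hat g_k$ with $\|\hat g_k-g_k\|_1\le\eta V$ for some $g_k\in\partial f(x_k)$. Then the bounds of Theorem 3.1 hold with the additional term $5\eta V$.*

**Proof.** Relations (3.2), (3.3) and (3.5) remain valid for the true subgradients $g_k$. Replacing $g_k$ by $\hat g_k$ changes the right side of (3.5) by at most $2\eta VA_K$. By the triangle inequality, it increases the left side of (3.3) by at most $\sum_kk\|\hat g_k-g_k\|_1\le\eta VA_K$. Now apply Lemma 3.1 to the vectors $\hat g_k$. $\square$

The second removes the margin, at the expense of a higher power of $1/\varepsilon$.

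**Corollary 3.2.** *Let $f:Q_1\to\mathbb R$ be convex and of the form (1.2), with oscillation at most $V$, and let $0<\varepsilon\le1$. Then $O(d^2\varepsilon^{-5})$ subgradient evaluations suffice to find $x\in Q_1$ with $f(x)\le\inf_{Q_1}f+\varepsilon V$.*

**Proof.** Put $\rho=\varepsilon/2$. The function $\tilde f(x)=f(x/(1+\rho))$ satisfies Assumption 2.1. By convexity, $\tilde f(u)\le f(u)+\rho V$ for all $u\in Q_1$. Apply Theorem 3.1 to $\tilde f$ with $X=Q_1$ and $K\ge36^2d^2\rho^{-5}$, and return $x_K/(1+\rho)$. $\square$

## 4. Lower Bounds

In this section, $X=Q_1$ and $\rho=1$. A deterministic method may know the dimensions, the bound $V$ and the sets $S_i$. At each query point in $Q_2$ it receives the value of $f$ and one subgradient of $f$, chosen by the oracle. It has no access to individual elements. After its last query it returns a point $\hat x\in Q_1$.

Let $\mathcal C(d,\varepsilon)$ be the least number of queries that guarantees $f(\hat x)-\min_{Q_1}f\le\varepsilon V$ for all dimensions, all functions satisfying Assumption 2.1 and all such oracles. Let $\mathcal C_{\rm cvx}(d,\varepsilon)$ be the corresponding number for functions with a convex decomposition.

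The construction imitates a maximum over nearly $d^2$ blocks by elements that involve only $d$ blocks each. For $t\in\mathbb R^N$, let $t_{[1]}\ge\dots\ge t_{[N]}$ be its entries in decreasing order. Given weights $c_1\ge\dots\ge c_N\ge0$ with sum one, define

$$\Phi_c(t)=\sum_{k=1}^Nc_kt_{[k]}=\max_\pi\sum_{k=1}^Nc_kt_{\pi(k)},$$

where $\pi$ ranges over the permutations. This function is convex and nondecreasing in each argument.

**Lemma 4.1.** *Let $d$ and $M$ be positive integers. Suppose that either $N=d$, or $d\ge4$ and $N$ is an integer with*

$$1\le N\le\Big(\frac{d-3}{\log_2(32d^4M)}\Big)^2. \tag{4.1}$$

*Then there are weights $c$ as above such that $\Phi_c$ is a sum of functions of at most $d$ arguments and*

$$c_k\le\frac1{4NM},\qquad k=2,\dots,N. \tag{4.2}$$

**Proof.** If $N=d$, take $c=(1,0,\dots,0)$. Otherwise let $r=\lfloor(d-2)/2\rfloor$, let $T_r$ be the Chebyshev polynomial of degree $r$, and put

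$$q(u)=\int_u^1T_r(1+1/N-v)^2\,dv.$$

The polynomial $q$ has degree $2r+1\le d-1$, and it is nonnegative and nonincreasing on $[0,1]$. Since $|T_r|\le1$ on $[-1,1]$, we have $q(u)\le1$ for $1/N\le u\le1$. For $y\ge1+1/(2N)$,

$$T_r(y)\ge\tfrac12\big(y+\sqrt{y^2-1}\big)^r\ge\tfrac12\big(1+N^{-1/2}\big)^r\ge\tfrac12\,2^{r/\sqrt N}.$$

We integrate over $0\le v\le1/(2N)$ and use $2r\ge d-3$, (4.1) and $N\le d^2$. This gives

$$q(0)\ge\frac{2^{2r/\sqrt N}}{8N}\ge\frac{32d^4M}{8N}\ge4NM.$$

Choose $c_k$ proportional to $q((k-1)/N)$. Then $c_k\le1/q(0)$ for $k\ge2$, which proves (4.2).

Since $c_k$ is a polynomial in $k$ of degree at most $d-1$, there are real numbers $\beta_l$ with $c_k=\sum_{l=1}^d\beta_l\binom{k-1}{l-1}$. Exactly $\binom{k-1}{l-1}$ sets of $l$ ranks have largest member $k$. Consequently,

$$\Phi_c(t)=\sum_{l=1}^d\beta_l\sum_{|S|=l}\min_{j\in S}t_j,$$

which is the required decomposition. $\square$

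The weights $c_2,\dots,c_N$ are small, but an exact subgradient could still reveal every block through them. The next lemma adds a small nonsmooth term that cancels this information exactly.

**Lemma 4.2.** *Let $d,M,N$ and $c$ be as in Lemma 4.1. Consider $N$ blocks, each of dimension $M+NM$. For every deterministic method that makes fewer than $NM$ queries, there are an oracle and a function satisfying Assumption 2.1 with $\rho=1$ and $V=5$ such that*

$$f(\hat x)-\min_{Q_1}f\ge\frac1{2\sqrt M}.$$

*If $N=d$, this function has a convex decomposition.*

**Proof.** In each block $j$ we shall choose orthonormal vectors $a_{j,1},\dots,a_{j,M}$. Put $\mu=1/(4NM)$ and

$$\varphi_j(x)=\max_{s\le M}a_{j,s}^Tx^{(j)},\qquad f(x)=\Phi_c\big(\varphi_1(x),\dots,\varphi_N(x)\big)+\mu\sum_{j,s}\big|a_{j,s}^Tx^{(j)}\big|. \tag{4.3}$$

The function $f$ is convex, and it has the form (1.2) by Lemma 4.1. If $N=d$, it is itself a single convex element. On $Q_2$, its first term lies in $[-2,2]$ and its second lies in $[0,2\mu N\sqrt M]\subseteq[0,1/2]$. Thus $V=5$ is admissible.

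We choose the vectors while the method runs. A vector is *revealed* once it has been chosen, and *hidden* before then. Each new vector in block $j$ is a unit vector orthogonal to the earlier vectors of that block and to the $j$-th blocks of all queries so far, including the current one. The vectors still hidden at the end are chosen in the same way, and also orthogonal to $\hat x^{(j)}$. There are at most $M-1+NM$ orthogonality conditions, so these choices are possible.

A repeated query receives its earlier answer. Consider a new query $x$. Every vector that is hidden at this time will satisfy $a_{j,s}^Tx^{(j)}=0$. Hence all the values $\varphi_j(x)$, and also $f(x)$, are already determined. Choose $\pi$ with

$$\varphi_{\pi(1)}(x)\ge\dots\ge\varphi_{\pi(N)}(x).$$

If block $\pi(1)$ has a hidden vector, reveal one. The maximum defining $\varphi_{\pi(1)}(x)$ is now attained by a revealed vector.

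In each block $j$, select an index $s_j$ attaining $\varphi_j(x)$, taking a revealed vector whenever possible. Consider the vector whose block $j=\pi(k)$ equals

$$c_k\,a_{j,s_j}+\mu\sum_s\theta_{j,s}\,a_{j,s}. \tag{4.4}$$

It is a subgradient of $f$ at $x$, provided that each $\theta_{j,s}$ is a subgradient of the absolute value at $a_{j,s}^Tx^{(j)}$.

For revealed vectors, take $\theta_{j,s}=\operatorname{sign}(a_{j,s}^Tx^{(j)})$. For hidden vectors, any value in $[-1,1]$ is allowed. If $a_{j,s_j}$ is hidden, then $k\ge2$, and (4.2) permits $\theta_{j,s_j}=-c_k/\mu$. For all other hidden vectors, take $\theta_{j,s}=0$. With these choices, (4.4) involves only revealed vectors. The oracle can therefore return it, and the answer is valid for the final function.

Each query reveals at most one vector, so some vector is still hidden when the method stops. Thus $\max_j\varphi_j(\hat x)\ge0$. For every $j$ we also have

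$$\varphi_j(\hat x)\ge\frac1M\sum_sa_{j,s}^T\hat x^{(j)}\ge-\frac1{\sqrt M}.$$

Since $1-c_1\le1/4$, it follows that $f(\hat x)\ge-1/(4\sqrt M)$. On the other hand, the point with blocks $-M^{-1/2}\sum_sa_{j,s}$ belongs to $Q_1$, and its value is

$$-\frac1{\sqrt M}+\mu N\sqrt M=-\frac3{4\sqrt M}.$$

This proves the claim. $\square$

Combining the upper and lower bounds gives the complexity of both classes.

**Theorem 4.1.** *There are absolute constants $\gamma,\Gamma>0$ such that, for all $d\ge1$ and $0<\varepsilon\le1/11$,*

$$\gamma\,\frac d{\varepsilon^2}\le\mathcal C_{\rm cvx}(d,\varepsilon)\le\Gamma\,\frac d{\varepsilon^2},$$

$$\frac{\gamma}{\varepsilon^2}\max\Big\{d,\ \frac{d^2}{\log^2(d/\varepsilon)}\Big\}\le\mathcal C(d,\varepsilon)\le\Gamma\,\frac{d^2}{\varepsilon^2}.$$

*The upper bounds hold for all block dimensions. The lower bounds concern deterministic methods, and use blocks whose dimension is polynomial in $d$ and $1/\varepsilon$.*

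**Proof.** The upper bounds follow from Theorem 3.1. For the lower bounds, take $M=\lfloor1/(121\varepsilon^2)\rfloor$. Then $M\ge1/(242\varepsilon^2)$ and $1/(2\sqrt M)>5\varepsilon$. Lemma 4.2 with $N=d$ gives

$$\mathcal C(d,\varepsilon)\ge\mathcal C_{\rm cvx}(d,\varepsilon)\ge dM.$$

Next put $y=d^2/(64\log_2^2(d/\varepsilon))$. If $y<1$, the bound $dM\ge yM$ is enough. If $y\ge1$, then $d\ge6$, so $d-3\ge d/2$. Since $\log_2(32d^4M)\le4\log_2(d/\varepsilon)$, the integer $N=\lfloor y\rfloor\ge y/2$ satisfies (4.1). Lemma 4.2 gives $\mathcal C(d,\varepsilon)\ge yM/2$. $\square$

For scalar variables, a nearly quadratic dependence on $d$ is also necessary when the oracle has small errors. An *$\eta$-accurate oracle* returns the value of $f$ within $\eta V$, together with a vector within $\eta V$ of a subgradient in the norm $\|\cdot\|_1$.

**Theorem 4.2.** *Let all blocks be scalars, and let $0<\eta\le1/60$. With an $\eta$-accurate oracle, $O(d^2)$ queries suffice to reach error $V/6$ under Assumption 2.1 with $\rho=1$. Every deterministic method needs $\Omega(d^2/\log^2(d/\eta))$ queries in the worst case.*

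**Proof.** The upper bound follows from Corollary 3.1. For the lower bound, let $M=\lceil1/\eta\rceil$, so that $\log_2(32d^4M)\le4\log_2(d/\eta)$. As in the previous proof, Lemma 4.1 provides weights $c$ with $N\ge d^2/(128\log_2^2(d/\eta))$. They satisfy $1-c_1\le\eta/4$. For signs $\sigma_j\in\{-1,1\}$, put

$$f(x)=\Phi_c\big(\sigma_1x^{(1)},\dots,\sigma_Nx^{(N)}\big).$$

This function satisfies Assumption 2.1 with $V=4$, and $\min_{Q_1}f=-1$.

Suppose that the method makes fewer than $N$ queries. At a new query $x$, select, among the indices whose signs are not yet fixed, one with the largest $|x^{(j)}|$. Fix its sign so that $\sigma_jx^{(j)}=|x^{(j)}|$. Whatever the remaining signs are, $\max_j\sigma_jx^{(j)}$ is attained at an index $l$ whose sign is fixed. Return this maximum, together with $\sigma_l$ times the $l$-th unit vector. The errors are at most $4(1-c_1)$ in the value and $2(1-c_1)$ in the subgradient, so the oracle is $\eta$-accurate.

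When the method stops, some sign is still free. Choose it so that $\sigma_j\hat x^{(j)}\ge0$. Then $f(\hat x)\ge-(1-c_1)\ge-1/4$, and the error is at least $3/4>V/6$. $\square$

## 5. Final Remarks

We have shown that partial separability alone removes the problem size from the evaluation complexity of convex minimization on a product of balls, when accuracy is measured relative to the oscillation. The structure need not be known, and the elements need not be smooth or convex. For deterministic methods that see only the sum, and blocks of unrestricted dimension, a convex decomposition saves a factor of $d$, up to logarithms.

The rate in (3.4) is sublinear. It complements the local superlinear theory of partitioned quasi-Newton methods, and it is not a bound for the PSB algorithm of [5]. Three questions are left open:

- Can the logarithmic gap in Theorem 4.1 be closed?
- Do its lower bounds hold for randomized methods?
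- For scalar variables and exact subgradients, what is the optimal dependence on $d$ and $\varepsilon$? Our upper bounds apply in this case, but the lower bounds of Theorem 4.1 do not.

## References

[1] A. Griewank, Ph. L. Toint, Partitioned variable metric updates for large structured optimization problems, Numerische Mathematik 39 (1982) 119–137.

[2] Ph. L. Toint, Global convergence of the partitioned BFGS algorithm for convex partially separable optimization, Mathematical Programming 36 (1986) 290–306.

[3] A. Griewank, The global convergence of partitioned BFGS on problems with convex decompositions and Lipschitzian gradients, Mathematical Programming 50 (1991) 141–175.

[4] A. Griewank, Ph. L. Toint, On the existence of convex decompositions of partially separable functions, Mathematical Programming 28 (1984) 25–49.

[5] H. Cao, L. Yao, A partitioned PSB method for partially separable unconstrained optimization problems, Applied Mathematics and Computation 290 (2016) 164–177.

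[6] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[7] M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, in: International Conference on Machine Learning, 2013.

[8] P. Richtárik, M. Takáč, Parallel coordinate descent methods for big data optimization, Mathematical Programming 156 (2016) 433–484.

[9] J. Duchi, E. Hazan, Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, Journal of Machine Learning Research 12 (2011) 2121–2159.

[10] H. B. McMahan, M. Streeter, Adaptive bound optimization for online convex optimization, in: Conference on Learning Theory, 2010.

[11] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, in: Advances in Neural Information Processing Systems 35, 2022, arXiv:2208.03811.

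[12] Yu. Nesterov, V. Shikhman, Quasi-monotone subgradient methods for nonsmooth convex minimization, Journal of Optimization Theory and Applications 165 (2015) 917–940.

[13] A. Cutkosky, Anytime online-to-batch, optimism and acceleration, in: International Conference on Machine Learning, 2019.

[14] N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, Computational Complexity 4 (1994) 301–313.

[15] Y. Filmus, H. Hatami, N. Keller, N. Lifshitz, On the sum of the $L_1$ influences of bounded functions, Israel Journal of Mathematics 214 (2016) 167–192.

[16] E. W. Cheney, Introduction to Approximation Theory, McGraw-Hill, 1966.
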